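# Cross Validation for Orthogonal Matching Pursuit with a Constant Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for compressive sensing must be stopped at the right time. Cross validation (CV) does this without knowledge of the sparsity or the noise level. For OMP-CV, the cross-validated form of orthogonal matching pursuit, the known bounds on the relative loss against the best iterate have order $\sqrt{\log d/m_{\rm cv}}$, where $d$ is the number of iterations and $m_{\rm cv}$ the number of CV measurements. This paper removes the dependence on $d$. For $m$ Gaussian reconstruction measurements, every sufficiently sparse signal and every $d\le m/2$, the relative loss is $O(1/\sqrt{m_{\rm cv}})$. If the nonzero entries exceed the usual detection level, it is $O(1/m_{\rm cv})$. A limit law for the OMP-CV output shows that the second rate is sharp. The bounds use no normal approximation and no restricted isometry property of order $d$. The main step is to prove that the columns selected by OMP stay well conditioned far beyond the range in which that property can hold.

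## 1 Introduction

Compressive sensing recovers a $k$-sparse vector in $\mathbb R^N$ from far fewer than $N$ linear measurements. Orthogonal matching pursuit (OMP) is among the simplest recovery methods. It repeatedly selects the column most correlated with the current residual, and then refits by least squares.

In the presence of noise, the quality of the result depends on the number of iterations. A short run misses part of the signal, and a long run fits the noise. The classical stopping rules use $k$ or the noise level, which are seldom known.

Cross validation sets aside $m_{\rm cv}$ measurements and returns the iterate that predicts them best. These measurements are lost to the reconstruction, so one wants to know how few of them suffice.

### 1.1 Related Works

Boufounos, Duarte and Baraniuk [2] introduced CV stopping in compressive sensing. Ward [3] proved with the Johnson–Lindenstrauss lemma that $O(\eta^{-2}\log d)$ CV measurements estimate the errors of $d$ arbitrary candidates within a factor $1\pm\eta$.

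The closest work is that of Zhang, Chen, Boufounos and Gu [1]. Their Theorem 4 uses a normal approximation and restricted isometry constants of order $d$, and it assumes that the best iterate contains the true support. Iterates that miss part of the support are compared with the best one individually. For the others, at confidence $1-e^{-u}$, the theorem bounds the relative loss by a quantity of order $\sqrt{(u+\log(d-k))/m_{\rm cv}}$. The pairwise comparisons of [1] were extended to impulse noise in [4]. Other stopping rules, which use the reconstruction residual instead of CV, are studied in [5, 6, 7].

Several ideas below come from elsewhere. Indyk and Naor [8] showed that a Gaussian projection preserves approximate nearest neighbors in a dimension governed by the doubling constant of the data. Our Theorem 1 is a localized statement of this kind, and the first step of its proof follows their argument. That an ordered family of estimators need not cost a logarithmic factor goes back to Kneip [9]. Maillard [10] approximated a hold-out criterion in density estimation by Brownian motion. Fletcher and Rangan [11] used the Brownian structure of the correlations between a Gaussian vector and the OMP residuals. Our support recovery step is the argument of Tropp and Gilbert [12].

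### 1.2 Our Contribution

As in [1], errors are measured by the squared recovery error plus the noise energy. The *relative loss* is the ratio of this quantity for the OMP-CV output to its minimum over the iterates, minus one. We prove three things.

1. For every matrix and every signal, the term $\log d$ can be replaced by the logarithm of the condition number of the selected columns (Theorem 1).
2. For Gaussian matrices and sparse signals, this condition number is bounded by an absolute constant for all $d\le m/2$ (Theorem 2). Restricted isometry arguments reach only $d=O(m/\log(eN/m))$.
3. As a result, at confidence about $1-e^{-u}$, the relative loss is $O(\sqrt{u/m_{\rm cv}})$ whether or not the support is found. It is $O(u/m_{\rm cv})$ when the nonzero entries are detectable (Theorem 3). The latter rate is attained (Theorem 4).

Section 2 fixes notation and lists the tools. Section 3 treats CV for an arbitrary reconstruction matrix, and Section 4 contains the main results on OMP-CV. Section 5 concludes. The longer proofs are in the Appendix.

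## 2 Preliminaries

### 2.1 Notations

We use the model of [1]. The signal $x\in\mathbb R^N$ is deterministic, with support $T$ of size $k\ge1$, and $x_{\min}=\min_{j\in T}|x_j|$. We observe
$$y=Ax+n,\qquad n=\sigma a_{\rm n},\qquad y_{\rm cv}=A_{\rm cv}x+\sigma a_{\rm cv,n},$$
where $A\in\mathbb R^{m\times N}$, $A_{\rm cv}\in\mathbb R^{m_{\rm cv}\times N}$, $N\ge m$ and $\sigma>0$. All entries of $A,A_{\rm cv},a_{\rm n},a_{\rm cv,n}$ are independent $\mathcal N(0,1/m)$ variables. The columns of $A$ are $a_1,\dots,a_N$, and $L=\log(eN/m)$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $s_{\min},s_{\max}$ are extreme singular values. The letters $c,C$ denote positive absolute constants that may change between occurrences. In each statement, $c_*$ is a sufficiently small and $C_*$ a sufficiently large absolute constant. These two are chosen last in the proof of that statement.

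### 2.2 Orthogonal Matching Pursuit with Cross Validation

Start from $T^0=\emptyset$, $\hat x^0=0$ and $r^0=y$. For $p=1,\dots,d$:

1. Choose $j_p\notin T^{p-1}$ maximizing $|\langle a_j,r^{p-1}\rangle|$, and call the maximum $\lambda_p$.
2. Put $T^p=T^{p-1}\cup\{j_p\}$, and let $\hat x^p$ be the least squares fit supported on $T^p$.
3. Put $r^p=y-A\hat x^p$.

For $0\le p\le d$ define
$$t_p=\|r^p\|^2,\quad \varepsilon_{\rm x}^p=\|x-\hat x^p\|^2,\quad \varepsilon_{\rm g}^p=\varepsilon_{\rm x}^p+\sigma^2,\quad \epsilon_{\rm cv}^p=\|y_{\rm cv}-A_{\rm cv}\hat x^p\|^2 .$$
The *OMP-CV output* has an index $\hat p$ minimizing $\epsilon_{\rm cv}^p$. The *oracle output* has an index $o$ minimizing $\varepsilon_{\rm x}^p$.

### 2.3 Restricted Isometry Property and Gaussian Estimates

Let $\delta_s$ be the restricted isometry constant of order $s$ of $[A,a_{\rm n}]$. Thus the Gram matrix of any $s$ columns is within $\delta_s$ of the identity in operator norm. In particular $\|A_S^\top n\|\le\delta_{|S|+1}\sigma$.

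**Lemma 1** [13, Chapter 9]. *Let $v\ge1$ and $K_s=s\log(e(N+1)/s)+v\le m$. With probability at least $1-e^{-v}$, one has $\delta_s\le C\sqrt{K_s/m}$.*

**Lemma 2** [14, Corollary 2.1]. *If $\delta_{31k}\le1/3$, then $\|x-\hat x^{30k}\|\le8\max_{|S|\le31k}\|A_S^\top n\|$.*

For a finite set $Z$, let $w(Z)=\mathbb E\max_{z\in Z}\langle g,z\rangle$, with $g$ standard Gaussian. Dudley's inequality [16] gives $w(Z)\le C\int_0^{\operatorname{diam}Z}\sqrt{\log\mathcal N_\eta}\,d\eta$, where $\mathcal N_\eta$ is the covering number of $Z$ at radius $\eta$. The Gaussian case of the next result rests on work of Schechtman.

**Lemma 3** [15, Theorems 1.3 and 4.1]. *Let $G$ be a standard Gaussian matrix with $\ell$ rows, and put $X(z)=\|Gz\|-\sqrt\ell\|z\|$. With probability at least $1-e^{-v}$,*
$$\max_{z,z'\in Z}|X(z)-X(z')|\le C\big(w(Z)+\sqrt v\operatorname{diam}Z\big).$$

We also use the standard bounds
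$$\mathbb P(\chi_\ell\ge\sqrt\ell+s)\le e^{-s^2/2},\quad \mathbb P(\chi_\ell^2\le\ell/2)\le e^{-\ell/16},\quad \mathbb P(\chi_\ell\le\eta\sqrt\ell)\le(\sqrt e\,\eta)^\ell. \tag{1}$$

## 3 Cross Validation along a Least Squares Path

In this section $A$, $y$ and $x$ are fixed and arbitrary, and only the CV data are random. We assume only that $A_{T^d}$ has full column rank, and put
$$\kappa=s_{\max}(A_{T^d})/s_{\min}(A_{T^d}).$$
The selection rule plays no role, so the results hold for any nested sequence of least squares fits.

### 3.1 Recovery Error Estimation

For $p<q$, the vector $A(\hat x^q-\hat x^p)=r^p-r^q$ is orthogonal to $r^q$. Hence
$$\|A(\hat x^q-\hat x^p)\|^2=t_p-t_q. \tag{2}$$
Distances between iterates are therefore controlled by one real parameter.

**Lemma 4.** *A set of iterates of diameter at most $s$ can be split into at most $1+\kappa^2s^2/\eta^2$ sets of diameter at most $\eta$.*

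*Proof.* By (2), the corresponding numbers $t_p$ lie in an interval of length $s_{\max}^2s^2$. Cut it into intervals of length at most $s_{\min}^2\eta^2$, and apply (2) again. ∎

Let $z_p=(x-\hat x^p,\sigma)\in\mathbb R^{N+1}$ and $G=\sqrt m\,[A_{\rm cv},a_{\rm cv,n}]$. Then $\|z_p\|^2=\varepsilon_{\rm g}^p$ and $\|Gz_p\|^2=m\epsilon_{\rm cv}^p$. The error of the CV estimate is measured by
$$X_p=\|Gz_p\|-\sqrt{m_{\rm cv}}\,\|z_p\|.$$

**Lemma 5.** *Let $I$ index a set of iterates of diameter at most $s$, and let $v\ge1$. With probability at least $1-e^{-v}$,*
$$\max_{p,q\in I}|X_p-X_q|\le Cs\sqrt{v+\log\kappa}.$$

*Proof.* Lemma 4 and Dudley's inequality give $w(\{z_p:p\in I\})\le Cs\sqrt{1+\log\kappa}$. Apply Lemma 3. ∎

### 3.2 Recovery Error Comparison

The following quantity measures how far the path moves while its error stays near the minimum:
$$\Lambda=\max_{0\le p\le d}\Big\{\|\hat x^p-\hat x^o\|^2-2(\varepsilon_{\rm x}^p-\varepsilon_{\rm x}^o)\Big\}.$$
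Since $\|\hat x^p-\hat x^o\|^2\le2\varepsilon_{\rm x}^p+2\varepsilon_{\rm x}^o$, one always has $0\le\Lambda\le4\varepsilon_{\rm x}^o$.

**Theorem 1** (CV comparison along the path). *Let $u\ge1$, and suppose that $H=u+\log\kappa\le c_*m_{\rm cv}$. With probability at least $1-e^{-u}$, every $p$ with $\epsilon_{\rm cv}^p\le\epsilon_{\rm cv}^o$, and in particular $p=\hat p$, satisfies*
$$\varepsilon_{\rm x}^p-\varepsilon_{\rm x}^o\le C\left(\sqrt{\frac{\Lambda\,\varepsilon_{\rm g}^oH}{m_{\rm cv}}}+\frac{\varepsilon_{\rm g}^oH}{m_{\rm cv}}\right).$$

*Proof.* See Appendix A. ∎

**Remark 1** (The setting of [1]). Suppose that $\delta=\delta_{d+1}\le1/2$ and $T\subset T^o\cap T^{\hat p}$. Then $\kappa\le\sqrt3$, and both recovery errors are at most $4\delta^2\sigma^2$. Together with Theorem 1, this bounds the relative loss by
$$C\min\big\{\delta^2,\ \delta\sqrt{u/m_{\rm cv}}+u/m_{\rm cv}\big\}\le C\delta\sqrt{u/m_{\rm cv}}.$$
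Up to an absolute constant, this is the error bound of [1, Theorem 4] with $\log(d-k)$ deleted.

**Remark 2** (Signals that are not sparse). Let $A$ be Gaussian and $2\le|S|=d\le m/2$. Then $\mathbb P(s_{\min}(A_S)\le\eta)\le(2e\eta)^{m/2}$ by [17, Proposition A.3], and $\mathbb P(s_{\max}(A_S)\ge2+s)\le e^{-ms^2/2}$. A union bound over $S$ gives
$$\log\kappa\le C\big(1+\tfrac dm\log(eN/d)\big)$$
with probability at least $1-e^{-m}$. So if $N/m$ is bounded, Theorem 1 holds with $H=O(u)$ for every signal.

## 4 OMP-CV with a Constant Number of CV Measurements

When $N/m$ is large, no matrix has a small isometry constant of order $d\gg m/L$ [13, Chapter 10]. Nevertheless, the columns that OMP selects are well conditioned.

**Theorem 2** (Conditioning of the selected columns). *Let $d\le m/2$, $u\ge1$ and $K=k\log(eN/k)+u\le c_*m$. With probability at least $1-e^{-u}$,*
$$\|A_{T^d}^\top A_{T^d}-I\|\le C\sqrt{\frac{d+K}{m}}\qquad\text{and}\qquad s_{\min}(A_{T^d})\ge c .$$
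*In particular $\kappa\le C$.*

*Proof.* See Appendix B. ∎

No logarithm multiplies $d$ in this bound. We can now state the main result.

**Theorem 3** (OMP-CV). *Let $d\le m/2$ and $1\le u\le c_*m_{\rm cv}$.*

*(a) If $k\log(eN/k)\le c_*m$, then with probability at least $1-e^{-u}-e^{-cm}$,*
$$\varepsilon_{\rm x}^{\hat p}\le\varepsilon_{\rm x}^o+C\left(\sqrt{\frac{\varepsilon_{\rm x}^o\,\varepsilon_{\rm g}^o\,u}{m_{\rm cv}}}+\frac{\varepsilon_{\rm g}^o\,u}{m_{\rm cv}}\right).$$
*In particular $\varepsilon_{\rm g}^{\hat p}\le\big(1+C\sqrt{u/m_{\rm cv}}\big)\varepsilon_{\rm g}^o$.*

*(b) If $k\log(eN)\le c_*m$, $d\ge k$ and $x_{\min}\ge C_*\sigma\sqrt{\log(eN)/m}$, then with probability at least $1-e^{-u}-1/N$, one has $T^o=T$ and*
$$\varepsilon_{\rm g}^{\hat p}\le\Big(1+\frac{Cu}{m_{\rm cv}}\Big)\varepsilon_{\rm g}^o .$$

*Proof.* See Appendix D. ∎

**Remark 3** (Parameter setting). One may always take $d=\lfloor m/2\rfloor$. A relative loss $\eta\le1$ is guaranteed by $m_{\rm cv}=O(u/\eta^2)$ in case (a), and by $m_{\rm cv}=O(u/\eta)$ in case (b). Neither number depends on $N,m,k,d$ or $\sigma$. Part (a) makes no assumption on the sizes of the entries or on the support of any iterate.

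The next theorem identifies the limiting distribution of the loss in a regime covered by part (b). An example of this regime is $N=m^2$ and $d=\lfloor m/2\rfloor$, with fixed nonzero entries and $\sigma\to0$.

**Theorem 4** (Limit law and sharpness). *Fix $m_{\rm cv}\ge2$. Consider a sequence of problems with $d\le m/2$ and*
$$\frac{k\log(eN)}m\to0,\qquad \frac{x_{\min}}{k\sigma}\to\infty,\qquad \frac{dL}m\to\infty .$$
*Let $B$ be standard Brownian motion in $\mathbb R^{m_{\rm cv}}$, started at the origin. Then $\varepsilon_{\rm g}^d/\varepsilon_{\rm g}^o\to2$ in probability, and*
$$\varepsilon_{\rm g}^{\hat p}/\varepsilon_{\rm g}^o\ \longrightarrow\ \tau:=\operatorname*{argmin}_{1\le t\le2}\|B(t)\|\qquad\text{in distribution}.$$
*Moreover, $\mathbb P(\tau>1+u/m_{\rm cv})\ge e^{-Cu}$ for $1\le u\le m_{\rm cv}/80$.*

*Proof.* See Appendix E. ∎

Thus the dependence on both $u$ and $m_{\rm cv}$ in Theorem 3(b) is optimal for OMP-CV, up to constants.

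**Remark 4** (Why long runs matter). If $\delta_{d+1}\le0.1$, every iterate containing $T$ satisfies $\varepsilon_{\rm g}^p\le(1+1/81)\sigma^2$, so little overfitting is possible. In Theorem 4, an unstopped run doubles $\varepsilon_{\rm g}$. Substantial overfitting therefore occurs only outside the range of small isometry constants, and Theorem 2 is what allows CV to be analyzed there.

## 5 Conclusion

In the Gaussian model, the number of CV measurements that OMP-CV needs depends only on the desired accuracy and confidence. For signals with detectable entries, the worst-case relative loss has exact order $1/m_{\rm cv}$.

The absolute constants have not been optimized or evaluated. We have not treated $d>m/2$, and we do not claim that the square root term in Theorem 3(a) is necessary for Gaussian matrices.

## Appendix

### A Proof of Theorem 1

Write $\ell=m_{\rm cv}$ and $\rho=\|z_o\|$. Call $p$ *competitive* if $\|Gz_p\|\le\|Gz_o\|$. By hypothesis, $\ell\ge1/c_*$ and $\log\kappa\le c_*\ell$.

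**Step 1: Distant iterates.** By (1), $\|Gz_o\|\le2\sqrt\ell\rho$ except with probability $e^{-\ell/2}$.

For $j\ge1$, consider the shell $\{p:2^j\rho<\|z_p\|\le2^{j+1}\rho\}$. By Lemma 4, it splits into at most $17\cdot4^j\kappa^2$ pieces of diameter at most $\rho$. Fix a piece and an index $q$ in it. By Lemma 5, the oscillation of $X$ on the piece is at most $C\rho\sqrt{j\ell}$, except with probability $e^{-j\ell}$.

If these two bounds hold and the piece contains a competitive $p$, then
$$\|Gz_q\|\le\|Gz_p\|+\sqrt\ell\rho+C\rho\sqrt{j\ell}\le C\sqrt j\,2^{-j}\sqrt\ell\,\|z_q\|.$$
By (1), this has probability at most $(C\sqrt j\,2^{-j})^\ell$. That is at most $e^{-j\ell/2}$ for all $j\ge j_0$, where $j_0$ is absolute. For small $c_*$,
$$e^{-\ell/2}+\sum_{j\ge j_0}34\cdot4^j\kappa^2e^{-j\ell/2}\le\tfrac12e^{-u}.$$
Outside an event of this probability, every competitive $p$ has $\|z_p\|\le2^{j_0}\rho$.

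**Step 2: Nearby iterates.** Put $s_0^2=\Lambda+\rho^2H/\ell$. For each $j\ge0$, apply Lemma 5 to $\{p:\|z_p-z_o\|\le2^js_0\}$ with $v=u+j+2$. The total failure probability is less than $e^{-u}/2$.

Let $p$ be competitive, and put $\zeta=\max\{1,\|z_p-z_o\|/s_0\}$. The bound for $j=\lceil\log_2\zeta\rceil$, together with $H+j+2\le CH\zeta$, gives
$$\sqrt\ell\,(\|z_p\|-\rho)\le X_o-X_p\le Cs_0\zeta^{3/2}\sqrt H .$$
Multiply by $(\|z_p\|+\rho)/\sqrt\ell$ and use Step 1:
$$\varepsilon_{\rm x}^p-\varepsilon_{\rm x}^o\le C\rho\sqrt{H/\ell}\;s_0\zeta^{3/2}\le Cs_0^2\zeta^{3/2}. \tag{3}$$
The definition of $\Lambda$ now gives $\zeta^2\le1+C\zeta^{3/2}$, so $\zeta\le C$. Substituting this into the first inequality of (3) proves the theorem. ∎

### B Proof of Theorem 2

Order the columns of $A_{T^d}$ as they were selected, and write $A_{T^d}=QR$. Here $Q$ has orthonormal columns $q_1,\dots,q_d$, and $R$ is upper triangular with positive diagonal. For $J\subset\{1,\dots,N\}$, define
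$$U^J_{ip}=R_{ip}\,\mathbf 1\{i<p,\ j_p\notin J\}.$$
For an interval $W\subset\{1,\dots,d\}$, let $U^J_W$ be the principal submatrix indexed by $W$. The following lemma is the core of the paper.

**Lemma 6.** *Let $d\le m/2$, and let $x$ be supported in a fixed set $J$ with $|J|\le m/4$.*

*(i) There is an absolute constant $C_0$ such that, for each interval $W$ and $1\le v\le m$, with probability at least $1-3e^{-v}$,*
$$\|U_W^J\|^2\le C_0\sqrt{(|W|+v)(d+v)}\,/\,m .$$

*(ii) With probability at least $1-N^2e^{-m/32}$, one has $R_{pp}\ge1/2$ whenever $j_p\notin J$.*

*(iii) With probability at least $1-e^{-m}-CN^{-2}$, one has $\lambda_p^2\ge c\,t_{p-1}L/m$ for all $p\le d$, and $\lambda_p^2\le8t_{p-1}\log N/m$ whenever $j_p\notin J$.*

*Proof.* See Appendix C. ∎

It suffices to prove Theorem 2 with failure probability $Ce^{-u}$, because $u$ can then be replaced by $u+\log C$. Note that $K\ge k+u$ and $K\ge\log(eN)$.

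**Step 1: The first $30k$ iterations.** By Lemma 1, except with probability $e^{-u}$,
$$\delta:=\delta_{31k+1}\le C\sqrt{K/m}\le1/3 .$$
If $d\le30k$, this proves the theorem. Otherwise, Lemma 2 shows that $J^*=T\cap T^{30k}$ satisfies
$$\|x_{T\setminus J^*}\|^2\le64\delta^2\sigma^2\le C_1\sigma^2K/m$$
for an absolute constant $C_1$. Call a deterministic set $J\subset T$ *admissible* if $\|x_{T\setminus J}\|^2\le C_1\sigma^2K/m$. There are at most $2^k$ such sets.

**Step 2: Removing the weak entries.** For admissible $J$, let $\mathbb P_J$ be the law of $(A,y)$ when $y=A_Jx_J+n$. Put $\alpha=\|x_{T\setminus J}\|^2/\sigma^2$, which is at most $1/4$ for small $c_*$. The Gaussian likelihood ratio satisfies
$$\mathbb E_J\Big(\frac{d\mathbb P}{d\mathbb P_J}\Big)^2=\mathbb E\exp\frac{m\|A_{T\setminus J}x_{T\setminus J}\|^2}{\sigma^2}=(1-2\alpha)^{-m/2}\le e^{2C_1K}.$$
By Cauchy–Schwarz, every event $E$ determined by $(A,y)$ has
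$$\mathbb P(E)\le e^{C_1K}\,\mathbb P_J(E)^{1/2}. \tag{4}$$

Fix an absolute $\eta\le1/2$ with $C_0\sqrt{2\eta}\le1/16$. Put $v=2(C_1+1)K$, so that $v\le\eta m$ for small $c_*$. Split $\{30k+1,\dots,d\}$ into $b\le\lceil1/\eta\rceil$ intervals $W_1,\dots,W_b$ of length at most $\eta m$.

By Lemma 6, the following bounds hold except with $\mathbb P_J$-probability $Ce^{-v}$:
$$\|U^J\|^2\le C\frac{d+K}m,\qquad \max_i\|U^J_{W_i}\|\le\frac14,\qquad R_{pp}\ge\frac12\ \text{ if }j_p\notin J. \tag{5}$$
By (4), they hold for all admissible $J$ simultaneously, except with $\mathbb P$-probability $C2^ke^{C_1K-v/2}\le Ce^{-u}$. In particular, they hold for $J^*$.

**Step 3: Assembling the bounds.** For $p>30k$ we have $j_p\notin J^*$. Let $V$ be $U^{J^*}$ with its first $30k$ columns set to zero. Then $R=D+V$, where $D$ consists of the leading $30k\times30k$ block of $R$ and the remaining diagonal entries.

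The Gram matrix of the leading block is within $\delta$ of the identity. For $p>30k$, we have $R_{pp}^2=\|a_{j_p}\|^2-\sum_iV_{ip}^2$. Thus $\|D^\top D-I\|\le\delta+\|V\|^2$ and $\|D\|\le2$. It follows that
$$\|R^\top R-I\|\le\delta+4\|V\|+2\|V\|^2\le C\sqrt{(d+K)/m}.$$
This is the first claim, and it implies $\|R\|\le C$.

For the second claim, partition $R$ according to $\{1,\dots,30k\},W_1,\dots,W_b$, and let $D_1$ be its block diagonal part. By (5), $\|D_1^{-1}\|\le4$. The matrix $E=R-D_1$ is strictly block upper triangular, so $(D_1^{-1}E)^{b+1}=0$. Since $\|E\|\le2\|R\|$,
$$\|R^{-1}\|\le4\sum_{i=0}^b(8\|R\|)^i\le C .\qquad∎$$

### C Proof of Lemma 6

**Step 1: The law of the unselected columns.** Call the columns outside $J$ *free*. They are independent of $(y,A_J)$. Let $\gamma=\mathcal N(0,I_m/m)$, and define
$$\mathcal C_p=\{a\in\mathbb R^m:|\langle a,r^{i-1}\rangle|\le\lambda_i\text{ for all }i\le p\},\qquad \mathcal C_0=\mathbb R^m .$$
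Let $\mathcal F_p$ be generated by $y$, $A_J$ and $(j_i,a_{j_i})_{i\le p}$. Almost surely, all residuals are nonzero and all $\lambda_i$ are positive.

Given $\mathcal F_p$, the unselected free columns are independent with law $\gamma(\cdot\mid\mathcal C_p)$. This follows by induction. Once the winner of step $p$ is revealed, the only new information about each other free column is that its score $|\langle a,r^{p-1}\rangle|$ is at most $\lambda_p$.

Let $M_p$ be the number of free columns available at step $p$, so that $N/4\le M_p\le N$. Let $F$ be the conditional distribution function of their scores, given $\mathcal F_{p-1}$. It is absolutely continuous and positive on $(0,\infty)$, and
$$F(\lambda_p)=\gamma(\mathcal C_p)/\gamma(\mathcal C_{p-1}).$$

The value of $F^{M_p}$ at the largest free score is uniform on $[0,1]$, and $\lambda_p$ is at least that score. Hence $Z_p=-M_p\log F(\lambda_p)$ satisfies $\mathbb E[e^{Z_p/2}\mid\mathcal F_{p-1}]\le2$. By Markov's inequality, with probability at least $1-e^{-v}$,
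$$\sum_{p\in W}\gamma(\mathcal C_{p-1}\setminus\mathcal C_p)\le\sum_{p\in W}\log\frac{\gamma(\mathcal C_{p-1})}{\gamma(\mathcal C_p)}\le\frac{8(|W|+v)}N. \tag{6}$$
For $W=\{1,\dots,d\}$, this also gives $\gamma(\mathcal C_d)\ge e^{-12m/N}\ge e^{-12}$.

**Step 2: Parts (ii) and (iii).** Membership of $a$ in $\mathcal C_{p-1}$ depends only on its projection onto $\operatorname{span}(y,a_{j_1},\dots,a_{j_{p-1}})$. This space has codimension at least $m/2$. The component of an available free column orthogonal to it is therefore an unconditioned Gaussian vector. By (1), its norm is below $1/2$ with probability at most $e^{-m/32}$. For the selected column, this norm is at most $R_{pp}$. A union bound over columns and steps proves (ii).

For (iii), use (6) with $W=\{1,\dots,d\}$ and $v=m$. Put $z=\lambda_p\sqrt{m/t_{p-1}}$. Since $\mathcal C_d$ lies in the $p$-th slab, a standard normal $g$ satisfies $\mathbb P(|g|\le z)\ge e^{-12m/N}$. This implies both $z\ge c$ and
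$$ce^{-z^2}\le\mathbb P(|g|>z)\le12m/N .$$
Together these give $z^2\ge cL$.

On the event $\{\gamma(\mathcal C_{p-1})\ge e^{-12}\}\in\mathcal F_{p-1}$, the squared score of a given free column exceeds $8t_{p-1}\log N/m$ with conditional probability at most $2e^{12}N^{-4}$. A union bound completes (iii).

**Step 3: An exponential inequality for the winners.** Let $f_p\ge0$ be a $\gamma$-integrable function on $\mathbb R^m$ that is determined by $\mathcal F_{p-1}$. We claim that
$$\mathbb E\Big[\big(1+f_p(a_{j_p})\mathbf 1\{j_p\notin J\}\big)\exp\Big(-\frac N{\gamma(\mathcal C_p)}\int_{\mathcal C_{p-1}\setminus\mathcal C_p}f_p\,d\gamma\Big)\,\Big|\,\mathcal F_{p-1}\Big]\le1. \tag{7}$$

Condition on $\mathcal F_{p-1}$. Write $M=M_p$, $\nu=\gamma(\cdot\mid\mathcal C_{p-1})$ and $\phi(a)=|\langle a,r^{p-1}\rangle|$. Let $\beta$ be the best score among the available columns of $J$, or $0$ if there are none. For $s>0$, put
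$$\Phi(s)=M\int_{\phi>s}\frac{f_p}{F(\phi)}\,d\nu,\qquad \Psi(s)=F(s)^Me^{-\Phi(s)},$$
and let $\Psi(0)=0$. The function $\Psi$ is continuous, is locally absolutely continuous on $(0,\infty)$, and tends to $1$ at infinity. Integrating its derivative gives
$$1-\Psi(\beta)=\int_{\phi>\beta}(1+f_p)\,e^{-\Phi(\phi)}\,MF(\phi)^{M-1}\,d\nu .$$

On $\{\phi>\beta\}$, the measure $MF(\phi)^{M-1}d\nu$ is the law of the winner, restricted to the event that the winner is free. With the remaining probability $F(\beta)^M$, a column of $J$ wins and $\lambda_p=\beta$. Hence
$$\mathbb E\big[(1+f_p(a_{j_p})\mathbf 1\{j_p\notin J\})\,e^{-\Phi(\lambda_p)}\mid\mathcal F_{p-1}\big]=1 .$$
Since $M\le N$ and $F(\phi)\ge F(\lambda_p)$ on $\{\phi>\lambda_p\}$, this proves (7).

**Step 4: Time reversal.** Fix a unit vector $w\in\mathbb R^W$, and put
$$Y_p(a)=\sqrt m\sum_{i\in W,\ i<p}w_i\langle q_i,a\rangle .$$
In this step the entire run is frozen, and $a$ is an independent vector with law $\gamma$. For $a\notin\mathcal C_d$, let $\theta(a)$ be the first and $\bar\theta(a)$ the last index $p\le d$ with $|\langle a,r^{p-1}\rangle|>\lambda_p$.

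The event $\{\bar\theta=l\}$ depends only on the inner products of $a$ with $r^{l-1},\dots,r^{d-1}$. These residuals are orthogonal to $q_1,\dots,q_{l-1}$. The event is therefore independent of $(Y_p)_{p\le l}$. On this event, $|Y_\theta|\le\max_{p\le l}|Y_p|$.

The $Y_p$ are partial sums of independent centered Gaussian variables of total variance at most one. Lévy's maximal inequality gives
$$\mathbb E\max_{p\le l}e^{Y_p^2/4}\le2\,\mathbb Ee^{g^2/4}<3 .$$
Summing over $l$, we obtain for every realization of the run
$$\int_{\mathbb R^m\setminus\mathcal C_d}e^{Y_\theta^2/4}\,d\gamma\le3\big(1-\gamma(\mathcal C_d)\big). \tag{8}$$

**Step 5: Part (i).** Take $f_p=e^{Y_p^2/8}-1$ for $p\in W$. This function is determined by $\mathcal F_{p-1}$. Since $R_{ip}=\langle q_i,a_{j_p}\rangle$, iterating (7) gives
$$\mathbb E\exp\Big(\frac m8\|w^\top U^J_W\|^2-\Xi_w\Big)\le1,\qquad \Xi_w=\sum_{p\in W}\frac N{\gamma(\mathcal C_p)}\int_{\mathcal C_{p-1}\setminus\mathcal C_p}f_p\,d\gamma .$$

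Except with probability $2e^{-v}$, inequality (6) holds for both $W$ and $\{1,\dots,d\}$. Note that $\mathcal C_{p-1}\setminus\mathcal C_p=\{\theta=p\}$. Cauchy–Schwarz and (8) then give, for every $w$,
$$\Xi_w\le e^{12}N\sqrt{\gamma(\theta\in W)\cdot3(1-\gamma(\mathcal C_d))}\le C\sqrt{(|W|+v)(d+v)} .$$

Take a $1/2$-net of the unit sphere of $\mathbb R^W$ with at most $5^{|W|}$ points. By Markov's inequality and a union bound, except with probability $e^{-v}$, every $w$ in the net satisfies
$$\frac m8\|w^\top U^J_W\|^2\le\Xi_w+2|W|+v .$$
Finally, $\|U_W^J\|$ is at most twice the maximum of $\|w^\top U_W^J\|$ over the net, and $2|W|+v\le2\sqrt{(|W|+v)(d+v)}$. ∎

### D Proof of Theorem 3

For (a), apply Theorem 2 with its parameter $u$ equal to a small absolute multiple of $m$. This gives $\kappa\le C$ except with probability $e^{-cm}$. Then condition on $(A,y)$ and apply Theorem 1, using $H\le Cu$ and $\Lambda\le4\varepsilon_{\rm x}^o$.

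Part (b) follows in the same way from the next lemma, which gives $o=k$ and $\Lambda=0$. Its failure probability is at most $1/N$, because $N\ge m\ge1/c_*$.

**Lemma 7.** *Put $\mu^2=\log(eN)/m$. Under the assumptions of Theorem 3(b) on $k$, $d$ and $x_{\min}$, the following hold with probability at least $1-CN^{-2}$.*

*(i) $T^k=T$, and the singular values of $A_{T^d}$ lie in $[c,C]$.*

*(ii) $c\,t_{p-1}L/m\le t_{p-1}-t_p\le C\mu^2t_{p-1}$ for $k<p\le d$.*

*(iii) $\varepsilon_{\rm x}^p-\varepsilon_{\rm x}^k\ge\frac12\|\hat x^p-\hat x^k\|^2$ for $0\le p\le d$.*

*Proof.* For $I\subset T$, let $P_I$ project onto the orthogonal complement of the span of $A_I$, and put $\xi_I=(A_I^\dagger)^\top A_I^\dagger n$, with $\xi_\emptyset=0$. The following hold except with probability $CN^{-2}$.

- The singular values of $A_{T^d}$ lie in $[c,C]$, and $\delta_{k+1}\le1/10$. This follows from Theorem 2 and Lemma 1.
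- The bounds of Lemma 6(iii) hold with $J=T$.
- $\|n\|\le2\sigma$, $\|P_Tn\|\ge\sigma/2$ and $\|\xi_T\|^2\le C\sigma^2(k+\log(eN))/m$. This follows from (1) and $\|\xi_I\|\le2\|n-P_In\|$.
- $|\langle a_j,r\rangle|\le C\mu\|r\|$ for all $j\notin T$, whenever $r$ is $\xi_T$ or a residual of OMP run with only the columns in $T$. These vectors are independent of the columns outside $T$.
- For every nonempty $S\subset T$, with $I=T\setminus S$,
$$\|A_S^\top P_In\|+\|A_S^\top\xi_I\|\le C\mu\sigma\sqrt{|S|}. \tag{9}$$

For (9), note that $A_S$ is independent of $(A_I,n)$. Also $\mathbb P(\chi_s^2>Cs\log(eN))\le N^{-3s}$, and there are at most $N^s$ sets of size $s$.

**Step 1: Parts (i) and (ii).** Suppose that OMP has so far selected $I\subsetneq T$, and let $S=T\setminus I$. Its residual is $r=P_I(A_Sx_S+n)$. The Schur complement $A_S^\top P_IA_S$ has eigenvalues at least $9/10$. Since $\|x_S\|\ge C_*\mu\sigma\sqrt{|S|}$, inequality (9) gives $\|A_S^\top r\|\ge\|x_S\|/2$.

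Some column in $S$ therefore has score at least $\frac12\max\{\|x_S\|/\sqrt k,\ x_{\min}\}$. Every column outside $T$ has score at most $C\mu(\|x_S\|+\sigma)$. This is smaller, because $k\mu^2\le c_*$ and $x_{\min}\ge C_*\mu\sigma$. By induction, $T^k=T$.

Part (ii) follows from Lemma 6(iii), since $t_{p-1}-t_p=\lambda_p^2/R_{pp}^2$ and $c\le R_{pp}\le C$.

For (iii), put $\omega=\hat x^k-x$ and $h=\hat x^p-\hat x^k$. Then $\varepsilon_{\rm x}^p-\varepsilon_{\rm x}^k=\|h\|^2+2\langle\omega,h\rangle$. It suffices to prove
$$|\langle\omega,h\rangle|\le\|h\|^2/4. \tag{10}$$

**Step 2: The case $p<k$.** Let $I=T^p$ and $S=T\setminus I$. The normal equations give
$$\omega_S=(A_S^\top P_IA_S)^{-1}A_S^\top P_In,\qquad \omega_I=A_I^\dagger(n-A_S\omega_S),\qquad h_I=-A_I^\dagger A_Sh_S .$$
By (9), $\|\omega_S\|\le C\mu\sigma\sqrt{|S|}$. Since $\|A_I^\dagger A_S\|\le1$,
$$|\langle\omega,h\rangle|\le\big(2\|\omega_S\|+\|A_S^\top\xi_I\|\big)\|h_S\|\le C\mu\sigma\sqrt{|S|}\,\|h\| .$$
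On the other hand, $\|h\|\ge\|x_S+\omega_S\|\ge\frac12C_*\mu\sigma\sqrt{|S|}$. This proves (10) for large $C_*$.

**Step 3: The case $p>k$.** Let $S=T^p\setminus T$. Now $h_T=-A_T^\dagger A_Sh_S$, so $\langle\omega,h\rangle=-\langle A_S^\top\xi_T,h_S\rangle$. The events above give
$$\|A_S^\top\xi_T\|^2\le C\|\xi_T\|^2\min\{1,|S|\mu^2\}.$$
By (2), part (ii) and $t_k\ge\sigma^2/4$,
$$\|h\|^2\ge c(t_k-t_p)\ge c\sigma^2\min\{1,|S|L/m\}.$$
Using $\log(eN)=L+\log m$, we obtain
$$\frac{\|A_S^\top\xi_T\|^2}{\|h\|^2}\le C\,\frac{k+\log(eN)}m\cdot\frac{\log(eN)}L\le C\,\frac{k\log(eN)+L+\log^2m}m .$$
For small $c_*$, the right side is at most $1/16$. This proves (10). ∎

### E Proof of Theorem 4

By scaling, take $\sigma=1$. Write $\ell=m_{\rm cv}$. Limits of random quantities below are in probability.

**Step 1: The reconstruction path.** The assumptions imply $L\to\infty$. Put $d_1=\min\{d,\lfloor m/\sqrt L\rfloor\}$. Then $d_1/m\to0$ and $(d_1-k)L/m\to\infty$.

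Lemma 7 applies eventually, so $o=k$ and $T^k=T$ with probability tending to one. Since $k/m\to0$, we have $\varepsilon_{\rm x}^k\to0$ and $t_k\to1$. Part (ii) of the lemma gives
$$t_{d_1}\to0,\qquad \max_{p>k}(t_{p-1}-t_p)\to0 .$$

Let $\Gamma=(A_{T^{d_1}}^\top A_{T^{d_1}})^{1/2}$, acting on vectors supported in $T^{d_1}$. Theorem 2, applied with $d_1$ and $u=\log(eN)$, gives $\|\Gamma-I\|\to0$. For $k\le p\le d$, put
$$h_p=\hat x^p-\hat x^k,\qquad w_p=\Gamma h_{\min(p,d_1)},\qquad s_p=1+\|w_p\|^2 .$$
By (2), $s_p=1+t_k-t_{\min(p,d_1)}$ and $1+\langle w_p,w_q\rangle=\min(s_p,s_q)$. The set $\{s_p\}$ converges to $[1,2]$ in Hausdorff distance.

The differences $h_p-w_p$ vanish at $p=k$. On $[k,d_1]$, their squared increments are at most $o(1)|t_p-t_q|$. On $[d_1,d]$, they are at most $C|t_p-t_q|$, and there $t_p$ ranges over an interval of length $o(1)$. Hence $\max_p\|h_p-w_p\|\to0$.

Let $G_0=\sqrt mA_{\rm cv}$ and $g=\sqrt m\,a_{\rm cv,n}$. Dudley's inequality, applied to each of the $\ell$ rows of $G_0$, gives $\max_p\|G_0(h_p-w_p)\|\to0$. Therefore, uniformly in $k\le p\le d$,
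$$\varepsilon_{\rm g}^p=s_p+o(1),\qquad \sqrt{m\epsilon_{\rm cv}^p}=\|g-G_0w_p\|+o(1). \tag{11}$$
In particular, $\varepsilon_{\rm g}^o\to1$ and $\varepsilon_{\rm g}^d\to2$.

**Step 2: The minimizer.** Given $(A,y)$, the Gaussian process $(g-G_0w_p)_p$ has the same covariance as $(B(s_p))_p$. We may therefore realize it in this form, with $B$ independent of $(A,y)$.

For $p<k$ we have $\varepsilon_{\rm g}^p\ge x_{\min}^2$. Looking at one CV coordinate shows that, for fixed $z$,
$$\mathbb P\Big(\min_{p<k}\sqrt{m\epsilon_{\rm cv}^p}\le z\Big)\le kz/x_{\min}\to0 .$$
Thus $\hat p\ge k$ with probability tending to one. By (11) and the continuity of $B$, the limit law follows once $\tau$ is shown to be almost surely unique.

Take rationals $1\le a<b<a'<b'\le2$. The minimum of $\|B\|$ on $[a,b]$ is positive almost surely, because $\ell\ge2$. Condition on the path up to time $b$ and on its increments after time $a'$. The minimum on $[a',b']$ is then the distance from $B(a')$ to a fixed compact set, and $B(a')$ has a density. A positive level set of a distance function has no Lebesgue density points, so it has measure zero. The two minima therefore differ almost surely, which proves uniqueness.

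**Step 3: The lower bound.** Put $s=u/\ell$, $a=20u/\sqrt\ell$ and $\beta=\|B(1)\|$. Then $20\sqrt s\le a\le\sqrt\ell/4$. Decompose $B(1+t)-B(1)$ into its scalar component $B^\parallel(t)$ along $B(1)$ and its orthogonal component $B^\perp(t)$. Given $B(1)$, these are independent Brownian motions. Consider the four conditions
$$\beta\ge\sqrt\ell/2,\qquad \|B^\perp(2s)\|^2\le4u,\qquad \max_{t\le s}|B^\parallel(t)|\le\sqrt s,\qquad B^\parallel(2s)\in[-2a,-a].$$

The first three hold together with probability at least $c$, by (1), Markov's inequality and Brownian scaling. Given them, the fourth requires an independent $\mathcal N(0,s)$ increment to fall in an interval of length $a$ inside $[-3a,0]$. Since $a^2/s=400u$, all four hold with probability at least $e^{-Cu}$.

On this event, $\|B(1+t)\|\ge\beta-\sqrt s$ for $0\le t\le s$, whereas $\|B(1+2s)\|^2\le(\beta-a)^2+4u$. Finally,
$$(\beta-\sqrt s)^2-(\beta-a)^2\ge a\beta/2\ge5u .$$
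Hence $\tau>1+s$. ∎
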